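\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\gone}{\gamma_{L_1}}
\newcommand{\gtwo}{\gamma_{L_2}}
\newcommand{\gpar}{\gamma_{\mathrm{par}}}
\newcommand{\Dopt}{\Delta_{\mathrm{opt}}}
\newcommand{\Dpop}{\Delta_{\mathrm{pop}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of $L_2$-Stability Lies Strictly\\ Between Linear and Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

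\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{yuan2022} derive high-probability risk bounds from the distribution dependent notion of $L_2$-stability. For non-smooth convex Lipschitz losses, their analysis of SGD reaches the optimal rate $N^{-1/2}$ only after $N^2$ steps, although $N$ steps suffice for learning. We ask how far any first-order method can reduce this cost when the dimension is unrestricted. We prove that every randomized method whose excess risk and $L_2$-stability are both $O(N^{-1/2})$ makes $\Omega(N^{4/3})$ oracle calls. Nearly the same bound holds for hypothesis stability, and a rate-optimal method with $O(N)$ calls has stability bounded below by a constant. If stability is measured on the parameter, as in the existing proofs, then $\Omega(N^2)$ calls are necessary. For stability of the loss this barrier can be passed: we construct a method that attains the optimal rates, up to logarithmic factors, with $\tO(N^{19/10})$ calls. The exact exponent remains open.
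\end{abstract}

\section{Introduction}

Let $S=\{Z_i\}_{i\in[N]}$ be drawn i.i.d.\ from a distribution $\mathcal D$, and let $A$ be a randomized algorithm that returns a model $A(S)$ in the unit ball $\W$ of $\mathbb R^d$. The population and empirical risks are
\[
R(w):=\E_{Z\sim\mathcal D}[\ell(w;Z)],\qquad R_S(w):=\frac1N\sum_{i=1}^N\ell(w;Z_i),
\]
and the corresponding errors of $A$ are
\[
\Dpop:=\E\Big[R(A(S))-\min_{\W}R\Big],\qquad \Dopt:=\E\Big[R_S(A(S))-\min_{\W}R_S\Big].
\]
Throughout, the loss is convex and Lipschitz but need not be smooth, and $d$ is unrestricted. The optimal excess risk is then of order $N^{-1/2}$, and $N$ steps of stochastic gradient descent (SGD) attain it \citep{nemirovski1983}.

One often wants the algorithm to be \emph{stable} as well, meaning that replacing one example changes its loss only slightly. Stability underlies generalization bounds \citep{bousquet2002} and the analysis of cross-validation \citep{kale2011}. For smooth losses it comes at no extra cost, because SGD is already stable \citep{hardt2016}. We study its cost for non-smooth losses under two weak, distribution dependent notions: hypothesis stability $\gone$ and $L_2$-stability $\gtwo$ (Definition~\ref{def:stab}).

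\subsection{Prior Results}

\citet{yuan2022} run an $L_2$-stable algorithm on $K\asymp\log(1/\delta)$ disjoint parts of the sample and select one output $\hat w$ by validation. Their Theorem~2 states that, with probability $1-\delta$,
\begin{equation}\label{eq:yl}
R(\hat w)-\min_\W R\lesssim \gtwo+\Dopt+\sqrt{\frac{\log(K/\delta)}{N}},
\end{equation}
where $\gtwo$ and $\Dopt$ are taken at sample size $N/K$. For $T$ steps of SGD with learning rates $\eta_t$, the proof of their Corollary~2 gives
\begin{equation}\label{eq:sgd}
\gtwo\le\gpar\lesssim\Big(\sum_{t=1}^T\eta_t^2\Big)^{1/2}+\frac1N\sum_{t=1}^T\eta_t .
\end{equation}
Here $\gpar$ is the root mean square change of the parameter. The usual bound on $\Dopt$ contains the term $1/\sum_t\eta_t$. By Cauchy--Schwarz, the two bounds add up to at least $T^{-1/4}$ for every schedule. The optimal rate therefore takes $T\asymp N^2$ steps, as it does for uniform stability in \citet{bassily2020}. We know of no earlier dimension-free method that is faster.

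The lower bounds we know of concern stronger notions or particular algorithms. \citet{bassily2020} show that their worst-case bounds on the parameter change of gradient descent and SGD are tight. \citet{koren2022} show that one-pass SGD can have a constant generalization gap. They also show that suitably averaged with-replacement SGD has $\Dpop+\Dopt\lesssim N^{-1/2}$ after $N$ steps. A super-linear lower bound for stability thus cannot be deduced from the generalization gap.

\medskip\noindent\textbf{Open problem.} $L_2$-stability averages over the data and looks only at loss values. Can it be had at the optimal rate with $O(N)$ oracle calls, like learning itself? If not, are $N^2$ calls necessary?

\subsection{Overview of Our Results}

We answer both questions in the negative. The table gives the number of oracle calls needed to make the listed quantities $\tO(N^{-1/2})$, with logarithmic factors omitted.

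\begin{center}
\begin{tabular}{lll}
\hline
Requirement & Lower bound & Upper bound\\ \hline
$\Dpop,\Dopt$ & $N$ (known) & $N$ \citep{koren2022}\\
$\Dpop,\Dopt$ and $\gone$ or $\gtwo$ & $N^{4/3}$ (Theorem~\ref{thm:lower}) & $N^{19/10}$ (Theorem~\ref{thm:upper})\\
$\Dpop,\Dopt$ and $\gpar$ & $N^{2}$ (Theorem~\ref{thm:lower}) & $N^2$ (by \eqref{eq:sgd})\\ \hline
\end{tabular}
\end{center}

\begin{itemize}
\item \emph{Stability costs more than learning.} Theorem~\ref{thm:lower} covers all randomized first-order methods. They may choose examples adaptively, use function values, leave the span of the gradients, and compute without limit between calls. The proof cannot rely on parameter changes, since the loss need not see them. It shows that the \emph{information} obtainable about the optimum changes when one example is replaced.
\item \emph{Stability of the loss costs less than stability of the parameter.} Theorem~\ref{thm:upper} gives a sub-quadratic method. By the last row of the table, this method is not parameter stable at the optimal rate, so no argument that passes through $\gpar$ could prove its guarantee.
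\end{itemize}

\section{Oracle Complexity Bounds for $L_2$-Stability}\label{sec:main}

\subsection{Preliminaries and a Key Lemma}

\textbf{Notation.} The sample $S^{(i)}$ is $S$ with $Z_i$ replaced by an independent copy $Z_i'$. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_q=(\E\|X\|^q)^{1/q}$. The symbol $\lesssim$ hides absolute constants, and $\tO$ also hides a fixed power of $\log N$.

An \emph{instance} consists of a dimension $d$, a distribution $\mathcal D$, a loss and an oracle. Each $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, with values in $[0,1]$ on $\W$. The oracle maps $(w,z)$ to $\ell(w;z)$ and one subgradient. It is exact and deterministic, and has no memory. A \emph{$T$-query method} accesses the loss only through at most $T$ adaptively chosen calls at pairs $(w,Z_i)$ with $w\in\W$.

\begin{definition}[\citealp{bousquet2002,kale2011,yuan2022}]\label{def:stab}
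Let $Z\sim\mathcal D$ be independent of everything else, and let the runs on $S$ and $S^{(i)}$ use the same random bits. For $q\in\{1,2\}$, set
\[
\gamma_{L_q}:=\max_{i}\big\|\ell(A(S);Z)-\ell(A(S^{(i)});Z)\big\|_q,\qquad
\gpar:=\max_i\big\|A(S)-A(S^{(i)})\big\|_2 .
\]
\end{definition}

Clearly $\gone\le\gtwo\le\gpar$. We take $Z$ independent, as \citet{kale2011} do. The proofs of \citet{yuan2022} also apply the stability bound at training points. Adding that requirement only strengthens the notion, so our lower bounds apply to it too.

The next lemma is a variant of the inequality of \citet{efron1981}. It says that fluctuation caused by noise attached to large sets of examples forces instability. See Appendix~\ref{app:key} for its proof.

\begin{lemma}\label{lem:key}
Let $Y=(Y_B)$ be independent random variables indexed by the $k$-subsets of $[N]$. Let $X\in[-1,1]$ be a function of $Y$, and put $v=\E|X-\E X|$. For each $i$, let $X_i$ be a function of $\{Y_B:i\notin B\}$ and of randomness independent of $Y$. Then
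\[
\frac1N\sum_i\E(X-X_i)^2\ge\frac kN\,v^2,\qquad
\frac1N\sum_i\E|X-X_i|\ge\frac kN\cdot\frac{v}{16\log(2/v)} .
\]
\end{lemma}

\subsection{Main Results}

\begin{theorem}\label{thm:lower}
Let $N^{-1/2}\le\epsilon\le1/64000$ and $T\ge\epsilon^{-2}$. Suppose that a $T$-query method has $\Dopt\le\epsilon$ on every instance, or has $\Dpop\le\epsilon$ on every instance. Then each of the following bounds holds on some instance:
\[
\gtwo\gtrsim\frac{1}{(\epsilon^2N)^{1/2}(\epsilon^2T)^{3/2}},\qquad
\gone\gtrsim\frac{1}{\epsilon^2N\,(\epsilon^2T)^{3/2}\log(2\epsilon^2T)},\qquad
\gpar\gtrsim\frac1{\epsilon^2\sqrt{NT}} .
\]
\end{theorem}

\begin{proof}[Proof in sketch]
One coordinate $x$ of the model is visible in the test loss. Its optimal sign depends on a hidden slope $\theta$ of order $\epsilon$. The oracle reveals $\theta$ only through noisy copies $Y_B$, indexed by sets $B$ of $k\asymp\epsilon^{-2}$ training examples.

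The loss is a maximum of three layers. To get below the first, a query must combine gradients of $k$ different examples. To get below the second, it must carry a trace of a set $B$ on which $k$ calls have been spent. With $T$ calls this trace cannot be made smaller than order $1/(\epsilon T)$. That lets the third layer answer with $Y_B$ and hide noise of the same order.

The method thus sees at most $T/k$ copies of $\theta$, each with relative noise $k/T$. So $x$ fluctuates by $(k/T)^{3/2}$ for some $\theta$, and Lemma~\ref{lem:key} applies. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

\begin{remark}
Take $\epsilon\asymp N^{-1/2}$. Then $\gtwo\lesssim N^{-1/2}$ requires $T\gtrsim N^{4/3}$. The same rate for $\gone$ requires $T\gtrsim N^{4/3}/\log^{2/3}N$, and for $\gpar$ it requires $T\gtrsim N^2$. The hard losses are piecewise linear, and their dimension is finite but very large.
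\end{remark}

\subsection{On Sub-quadratic Upper Bounds}

Solving a strongly convex problem to accuracy $\zeta$ determines the minimizer only up to order $\sqrt\zeta$, but determines the minimum value up to $\zeta$. Algorithm~\ref{alg} uses minimum values to build a target for the vector of losses, and then pulls the model towards that target.

Assume that $N=2p$ is even. Let $S_1$ be the first half of $S$, and let $S_2$ be the second half, with index set $J$. Write $L(w)=(\ell(w;Z_j))_{j\in J}$, and give $\mathbb R^J$ the inner product $\ip ab_J=\frac1p\sum_ja_jb_j$ and norm $\|\cdot\|_J$. Let $\|\cdot\|_{\max}$ be the largest absolute entry. With $C_0$ a large absolute constant, set
\[
\epsilon=N^{-1/2},\quad \alpha=N^{-1/20},\quad \mu=\epsilon/\alpha,\quad \kappa=\epsilon/\alpha^3,\quad n=\lceil\alpha^{-6}\log^{C_0}N\rceil .
\]
For $a\in[-2,2]^J$, a center $c\in\W$ and a target $\hat L\in\mathbb R^J$, define
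\begin{gather*}
F(w)=R_{S_1}(w)+\tfrac\epsilon2\|w\|^2,\qquad
F_a(w)=F(w)+\frac\alpha p\sum_{j\in J}(2+a_j)\ell(w;Z_j),\\
H(w)=R_S(w)+\tfrac\kappa2\|L(w)-\hat L\|_J^2+\tfrac\mu2\|w-c\|^2 .
\end{gather*}
If $\kappa\|\hat L\|_{\max}\le1/2$, then $H$ is convex and non-decreasing in each loss value, so it is $\mu$-strongly convex on $\W$. In the algorithm, SGD means the suffix-averaged version of Lemma~\ref{lem:sgd}.

\begin{algorithm}[t]
\caption{Stabilization by Optimal Values}\label{alg}
Run $\lceil\alpha^2N^2\rceil$ steps of SGD on $F$ to obtain the center $c$.

\For{$k=1,\dots,n$}{
Draw $a_k$ uniformly from $\{\pm1\}^J$, and draw $\zeta_k\sim\mathcal N(0,1)$.

Run $\lceil N^{3/2}/\alpha^2\rceil$ steps of SGD on each of $F_{a_k}$ and $F_0$, with new random bits, to obtain $w'$ and $w''$.

Compute $\hat y_k=\frac p\alpha\big(F_{a_k}(w')-F_0(w'')\big)$.
}
Set $\hat L=\frac1n\sum_{k}(\hat y_k+\sqrt N\zeta_k)\,a_k$. If $\kappa\|\hat L\|_{\max}>1/2$, output $0$.

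Otherwise, output the result of $\lceil\alpha^2N^2\rceil$ steps of SGD on $H$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} makes $\tO(N^{19/10})$ oracle calls. On every instance,
\[
\gtwo+\Dopt+\Dpop+\E\big|R(A(S))-R_S(A(S))\big|=\tO(N^{-1/2}).
\]
\end{theorem}

\begin{proof}[Proof in sketch]
The center has error $\epsilon/\alpha$, which is too large. The penalty on the loss vector shrinks the effect of this error on the losses in $S_2$ by the factor $\sqrt{\mu/\kappa}=\alpha$. The target is a good loss vector plus a large noise. This noise only reweights the examples and does no harm to the risk. The Gaussian variables $\zeta_k$ make the solution insensitive, on average, to small changes of the $\hat y_k$. Finally, the center does not depend on $S_2$, so the bound transfers from $S_2$ to a new example. Appendix~\ref{app:upper} gives the full proof.
\end{proof}

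\begin{remark}
Theorem~\ref{thm:upper} bounds stability at an independent test point. We do not claim the same bound at the replaced point, so we prove the risk and generalization bounds directly.
\end{remark}

\section{Implications for SGD}\label{sec:sgd}

Theorem~\ref{thm:lower} applies to SGD with any learning rates, sampling order, momentum, regularization or averaging. It also applies to any subbagging scheme built on SGD, if validation calls are counted in $T$. The two corollaries below are proved in Appendix~\ref{app:sgd}.

\begin{corollary}\label{cor:linear}
Fix $C\ge1$ and let $N$ be large enough. Suppose that a method makes at most $CN$ calls and has $\Dpop\le C/\sqrt N$ on every instance. Then on some instance $\gtwo\ge\gone\ge c$, where $c>0$ depends only on $C$.
\end{corollary}

\begin{remark}
This includes the with-replacement SGD of \citet{koren2022}, whose expected generalization gap is $O(N^{-1/2})$. No modification that keeps its rate and its linear cost has vanishing hypothesis stability.
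\end{remark}

\begin{corollary}\label{cor:tradeoff}
Let $N$ be large enough and $T\ge N$. For every $T$-query method, each of the following holds on some instance:
\[
\gtwo+\Dopt\gtrsim N^{-1/10}T^{-3/10}\ \text{ if }T\le N^{4/3},\qquad
\gpar+\Dopt\gtrsim (NT)^{-1/6}\ \text{ if }T\le N^{2}.
\]
\end{corollary}

\begin{remark}
With $T=N$ calls, the sum $\gtwo+\Dopt$ that governs \eqref{eq:yl} is at least of order $N^{-2/5}$ in the worst case, whatever the base algorithm.
\end{remark}

\section{Other Related Work}

Exponential bounds under uniform stability are due to \citet{feldman2019} and \citet{bousquet2020}, and \citet{dewasurendra2026} gives a lower bound on the tail. \citet{yuan2023} continue the study of confidence-boosting under a worst-case version of $L_2$-stability. These works concern what stability implies and do not bound its cost. The quantity $\gpar$ is close to the on-average model stability of \citet{lei2020}. Sub-quadratic methods are known for private non-smooth optimization \citep{kulkarni2021}, with guarantees that depend on the dimension. \citet{amir2021} prove that full-batch methods need order $N^2$ iterations to learn. \citet{ahn2022} bound the parameter deviation of first-order methods under inexact gradients or initialization. Our oracle is exact, and the only perturbation is one resampled example.

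Several of our tools are borrowed. The chain of coordinates goes back to \citet{nemirovski1983}, and the random embedding follows \citet{woodworth2016}. Recording past examples in the iterate is an idea of \citet{koren2022}, developed by \citet{schliserman2024} and \citet{vansover2025} for specific algorithms. Sweeping a hidden parameter resembles the lower bound for replicable coin testing of \citet{impagliazzo2022}. In Algorithm~\ref{alg}, the target is a simultaneous perturbation estimate \citep{spall1992}, the Gaussian smoothing is that of perturbed optimizers \citep{berthet2020}, and the last stage is a localization step \citep{feldman2020}.

\section{Conclusions}

For non-smooth convex losses, $L_2$-stability at the optimal rate needs between $\Omega(N^{4/3})$ and $\tO(N^{19/10})$ oracle calls. The quadratic cost in \citet{yuan2022} is optimal for parameter stability. For loss stability it can be reduced by a polynomial factor, but not to linear. We have not determined the exact exponent, and we do not expect either bound to be tight. It is also open whether a sub-quadratic method can be $L_2$-stable at the replaced training point.

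\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{harvey2019}]\label{lem:sgd}
Let $h$ be $\mu$-strongly convex on $\W$, with unbiased stochastic subgradients of norm at most $G$. Run $t$ steps of projected SGD with rate $1/(\mu\tau)$ at step $\tau$, and average the last half of the iterates. For every $\delta\in(0,1/2)$, the result has sub-optimality $O(G^2\log(1/\delta)/(\mu t))$ with probability at least $1-\delta$.
\end{lemma}

The following facts are standard.

\begin{lemma}\label{lem:std}
\emph{(a)} If two $\mu$-strongly convex functions on $\W$ differ by an $\omega$-Lipschitz function, then their minimizers are within distance $\omega/\mu$.

\emph{(b)} For independent centered random vectors and $q\ge2$, we have $\|\sum_{k\le n}X_k\|_q\lesssim\sqrt{qn}\,\max_k\|X_k\|_q$.

\emph{(c)} Let $\zeta\sim\mathcal N(0,I_n)$ and $v\in\mathbb R^n$. For every function $\psi$,
\[
|\E\psi(\zeta+v)-\E\psi(\zeta)|\le\tfrac12\|v\|\big(\|\psi(\zeta+v)\|_2+\|\psi(\zeta)\|_2\big).
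\]

\emph{(d)} If moreover $0\le\psi\le1$ and $\|v\|\le1/2$, then $\E\psi(\zeta+v)\le2\E\psi(\zeta)+e^{-1/(8\|v\|^2)}$.
\end{lemma}
\begin{proof}
For (a), add the two quadratic growth inequalities. Part (b) follows from symmetrization and the Kahane--Khintchine inequality. For (c), factor the difference of the densities as $(\sqrt{p_1}-\sqrt{p_0})(\sqrt{p_1}+\sqrt{p_0})$, and use Cauchy--Schwarz with $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\|v\|^2/4$. For (d), the density ratio at $\zeta+v$ exceeds $2$ only if $\ip v\zeta>1/2$.
\end{proof}

\section{Proofs for the Results in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $\mathsf E_i$ average over $\{Y_B:i\in B\}$. Consider the orthogonal (Hoeffding) decomposition of $X$, whose components are indexed by families of sets $B$. The operator $\mathsf E_i$ annihilates a component if $i$ lies in some set of its family, and fixes it otherwise. Each non-constant component is thus annihilated by at least $k$ of these operators. Since $\mathsf E_iX_i=X_i$,
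\[
\sum_i\|X-X_i\|_2^2\ge\sum_i\|X-\mathsf E_iX\|_2^2\ge k\operatorname{Var}(X)\ge kv^2 .
\]
For the second bound, assume $v>0$ and draw $m=\lceil2(N/k)\log(2/v)\rceil$ independent uniform indices. By the same decomposition, the average of $\|\mathsf E_{i_1}\cdots\mathsf E_{i_m}X-\E X\|_2$ over these indices is at most $(1-k/N)^{m/2}\le v/2$. The operators are contractions in $L_1$, so telescoping gives
\[
\frac v2\le\frac mN\sum_i\|X-\mathsf E_iX\|_1\le\frac{2m}N\sum_i\|X-X_i\|_1 .
\]
It remains to use $m\le4(N/k)\log(2/v)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
k=\lfloor(64000\,\epsilon)^{-2}\rfloor,\qquad\lambda=\frac1{32\sqrt k},\qquad
\sigma=\frac{\lambda k}{200\,T},\qquad\vartheta=\frac{\lambda}{32(k+1)} .
\]
Then $1\le k\le\min\{N,T\}$, $\lambda\ge2000\,\epsilon$ and $\sigma\le\lambda/200$. Let $\beta>0$ be sufficiently small in terms of $k$ and $T$.

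\paragraph{The construction.}
Let $\mathcal I$ be a large finite set of \emph{identifiers}. An example is a uniformly random pair $z=(b,\chi)\in\mathcal I\times\{\pm1\}$. A \emph{label} is a $k$-subset $B$ of $\mathcal I$. A \emph{node} is either an identifier or a \emph{label node} $(B,j)$ with $0\le j\le k+1$.

We work in a space $\mathbb R^D$ with an orthonormal basis consisting of
\[
e_x,\quad v_1,\quad v_2,\quad e_b\ (b\in\mathcal I),\quad e_j\ (j\in[k]),\quad t_{\nu,r}\ (\nu\text{ a node},\ r\in[6T+1]).
\]
Write $x,w_1,w_2$ for the coordinates of $w$ along $e_x,v_1,v_2$. Put $e_{(B,j)}=e_j$ for $j\in[k]$, and $e_{(B,0)}=e_{(B,k+1)}=0$. The \emph{vectors of the node} $\nu$ are $u_{\nu,r}=e_\nu+t_{\nu,r}$. Define
\begin{gather*}
m_\nu(w)=\max_r\ip{u_{\nu,r}}w,\qquad o_\nu(w)=\max_{r,r'}\ip{u_{\nu,r}-u_{\nu,r'}}w,\\
C_B=\max\Big\{\beta\sum_{b\in B}o_b,\ \max_{0\le j\le k+1}o_{B,j}\Big\},\qquad
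P=\max_B\,[m_{B,0}+C_B],\\
Q=\max_B\max\Big\{m_{B,1}+C_B-\vartheta,\ \max_{2\le j\le k+1}[m_{B,j}+o_{B,j-1}-\vartheta j]\Big\}.
\end{gather*}
Fix $|\theta|\le\lambda/10$ and numbers $Y_B\in[\theta-\sigma,\theta+\sigma]$, so that $|Y_B|\le\lambda/8$. The three layers are
\[
f_1=-\lambda w_1,\qquad f_2=P+Q-\lambda w_2-\frac\lambda4,\qquad
f_3=P+\max_B[o_{B,k+1}+Y_Bx]-\frac\lambda2,
\]
and
\[
f(w;(b,\chi))=\chi x+m_b(w)+\max\{f_1,f_2,f_3\}.
\]
This function is convex and $8$-Lipschitz, and $f(0;z)=0$.

Distributing sums over maxima writes $f(\cdot;z)$ as a maximum of finitely many affine \emph{pieces}. A piece records the term selected in each maximum that it passes through. It \emph{mentions} the vectors $u_{\nu,r}$ in these terms, and their nodes, even if the vectors cancel. A piece mentions at most six vectors of any one node, and at most six vectors of label nodes in total.

Given earlier pieces, call a node \emph{known} if one of them mentions it. A piece of $f(\cdot;(b,\chi))$ is \emph{admissible} if the following hold.
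\begin{enumerate}
\item[(i)] Every identifier that it mentions is known or equals $b$. If it mentions $(B,j)$, then all elements of $B$ are known.
\item[(ii)] It mentions at most one unknown node $(B,j)$ with $j\ge1$. For this node, either $j=1$ or $(B,j-1)$ is known.
\item[(iii)] If it involves $Y_B$, then $(B,k+1)$ is known.
\end{enumerate}
Pieces of the first layer are always admissible. A \emph{history} is a sequence of at most $T$ pieces, each admissible given its predecessors. Its \emph{span} $V$ is the span of $e_x$ and of the slopes of its pieces, and does not depend on $Y$. By (ii), at most $T/k$ nodes $(B,k+1)$ are known after any history.

\paragraph{Points in the span.}
Let $w\in V$ and $\|w\|\le1$. There is a unique expansion
\[
w=xe_x+w_1v_1+w_2v_2+\sum_{\nu,r}c_{\nu,r}u_{\nu,r},
\]
and only mentioned vectors have non-zero coefficients. Every node has an unmentioned vector. Hence
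\begin{equation}\label{eq:mo}
m_\nu=\ip{e_\nu}w+\max\{0,\max_rc_{\nu,r}\},\qquad
\max_r|c_{\nu,r}|\le o_\nu\le2\max_r|c_{\nu,r}| .
\end{equation}
In particular $P\ge0$, and the terms with $j=k+1$ give $Q\ge-\lambda/32$.

Put $s_b=\sum_rc_{b,r}$ and $s_j=\sum_{B,r}c_{(B,j),r}$. For $b\in\mathcal I$ and $j\in[k]$, these are the coordinates of $w$ along $e_b$ and $e_j$. The identities
\begin{equation}\label{eq:cons}
w_1=\lambda\Big(s_0-\sum_{b\in\mathcal I}s_b\Big),\qquad w_2=-\lambda\sum_{j=1}^{k+1}s_j
\end{equation}
hold for the slope of every piece, and therefore on $V$. Since $\sum_{j=1}^k|s_j|\le\sqrt k$, the second identity gives
\begin{equation}\label{eq:deep}
w_2\le\tfrac1{32}+\lambda|s_{k+1}| .
\end{equation}

\begin{lemma}\label{lem:adm}
There is $\eta>0$ such that the following holds for all $\theta,Y,z$ and every history. If $\|w\|\le1$ and $\operatorname{dist}(w,V)\le\eta$, then every piece of $f(\cdot;z)$ that is maximal at $w$ is admissible.
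\end{lemma}
\begin{proof}
There are finitely many histories and pieces, and $(\theta,Y,w)$ ranges over a compact set. It therefore suffices to treat $w\in V$. Take a maximal piece from the second or third layer. It selects a maximal term in each maximum that it passes through. Let $C^*=\max_BC_B$.

\emph{Step 1: $C^*>0$, and $C_B<C^*$ whenever $B$ has an unknown element.}
For such a $B$, all nodes $(B,j)$ are unknown, so $C_B=\beta\sum_{b\in B}o_b\le2k\beta$. If some label node has $o_\nu>2k\beta$, the claim follows.

Otherwise all coefficients of label nodes are at most $2k\beta$ in absolute value, and at most $6T$ of them are non-zero. Then $P$, $\max\{Q,0\}$, $|w_2|$, $|s_0|$ and all $o_{B,k+1}$ are $O(kT\beta)$. For small $\beta$ this gives $\max\{f_2,f_3\}\le-\lambda/8$ and $\lambda|s_0|\le1/16$. Since $f_1\le\max\{f_2,f_3\}$, we get $w_1\ge1/8$. By \eqref{eq:cons}, $|\sum_bs_b|\ge2\sqrt k$. As $\sum_bs_b^2\le1$, at least $4k$ identifiers have $s_b\ne0$, and hence $o_b>0$. So $C^*>0$. Replacing an unknown element of $B$ by such an identifier outside $B$ strictly increases $C_B$.

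\emph{Step 2: the term selected in $P$, and a term with $j=1$ selected in $Q$.}
Up to a constant that does not depend on $B$, such a term lies in $[C_B,2C_B]$ by \eqref{eq:mo}. It equals $C_B$ if $B$ has an unknown element. By Step~1, the selected $B$ consists of known identifiers and has $C_B\ge C^*/2>0$. If the piece selects $o_{B,j'}$ inside $C_B$, then $o_{B,j'}>0$, so $(B,j')$ is known.

\emph{Step 3: a term $(B,j)$ with $j\ge2$ selected in $Q$.}
Suppose that $(B,j-1)$ is unknown. By (ii), so is $(B,j)$. The term then equals $\bar s-\vartheta j$, where $\bar s=s_j$ if $j\le k$ and $\bar s=0$ otherwise. There are three cases.
\begin{itemize}
\item If $\bar s>0$, then some $c_{(B',j),r}$ is positive, and the term $(B',j)$ is larger.
\item If $s_{j-1}\ne0$, then some $o_{B',j-1}$ is positive, and the term $(B',j)$ is larger.
\item If $\bar s\le0=s_{j-1}$, then the term $(B,j-1)$ is at least $-\vartheta(j-1)$, which is larger.
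\end{itemize}
Each case contradicts maximality, so $(B,j-1)$ is known.

\emph{Step 4: the third layer.}
Let $o^*=\max_Bo_{B,k+1}$. From $f_3\ge f_2$, $Q\ge-\lambda/32$ and $|Y_Bx|\le\lambda/8$ we get $o^*+\lambda w_2\ge3\lambda/32$. By \eqref{eq:deep}, $w_2\le1/32+6\lambda To^*$. Therefore
\[
o^*\ge\frac{\lambda}{16(1+6\lambda^2T)}\ge\frac{\lambda k}{32T}>2\sigma .
\]
The selected label has $o_{B,k+1}\ge o^*-2\sigma>0$, so $(B,k+1)$ is known.

Steps 2--4 give (i)--(iii).
\end{proof}

\paragraph{Random embedding.}
Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns, and set
\[
\ell(w;z)=\tfrac12+\tfrac1{16}f(U^\top w;z).
\]
The oracle answers with the first maximal piece in a fixed order. This is a valid instance. Take $Y_B=\theta+\sigma\xi_B$, where the $\xi_B$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Below, $o(1)$ denotes a term that vanishes when first $d\to\infty$ and then $|\mathcal I|\to\infty$.

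For the analysis, define the \emph{restricted run}. In it, each call is answered with the value and slope of the first piece that is maximal among the admissible ones. We claim that, with probability $1-o(1)$, every query and the output $w$ of this run satisfy $\operatorname{dist}(U^\top w,V)\le\eta'$. Here $V$ is the current span, and $\eta'\in(0,\eta]$ is arbitrary but does not depend on $d$.

To see this, fix $S$, $Y$, the random bits and one possible history with span $V$. Feed the pieces of this history to the method as answers, extending the method arbitrarily to inconsistent answers. Its next point $w$ is a function of the restriction $U|_V$. Given $U|_V$, the image of a unit vector orthogonal to $V$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Hence $\E\operatorname{dist}(U^\top w,V)^2\le D/(d-D)$. Markov's inequality and a union bound over the finitely many histories prove the claim.

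By Lemma~\ref{lem:adm} and induction, the true run equals the restricted run on this event. Let $\tilde w$ be the projection onto the final span of $U^\top$ times the restricted output. Then $\E\|U^\top A(S)-\tilde w\|=o(1)$. Let $X$ be the $x$-coordinate of $\tilde w$, and define $\tilde w^{(i)}$ and $X^{(i)}$ in the same way from $S^{(i)}$. With probability $1-o(1)$, the identifiers of all the $Z_i$ and $Z_i'$ are distinct.

\paragraph{Consequences of accuracy.}
Let $|\theta|=\lambda/10$. The point $w^\dagger=0.6\,v_1+0.35\,v_2-\frac12\operatorname{sign}(\theta)e_x$ lies in the unit ball and satisfies
\[
f(w^\dagger;z)\le\chi x^\dagger-0.55\lambda+\sigma .
\]
On the other hand, the second and third layers give
\[
f(\tilde w;z)\ge\chi X+s_b+\max\Big\{\theta X-\sigma-\frac\lambda2,\ -\lambda\tilde w_2-\frac{9\lambda}{32}\Big\}.
\]
Average both bounds over $S$. The average of $s_b$ over $N$ distinct identifiers is at least $-N^{-1/2}$. The average of $\chi$ has expected absolute value at most $N^{-1/2}$, and $|X-x^\dagger|\le3/2$. So $\Dopt\le\epsilon$ implies
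\[
\E\max\{\theta X+0.05\lambda-2\sigma,\ 0.26875\lambda-\sigma-\lambda\tilde w_2\}\le18.5\,\epsilon+o(1)\le0.01\lambda .
\]
Averaging over $\mathcal D$ gives the same bound from $\Dpop\le\epsilon$. Since $\sigma\le\lambda/200$, we conclude that
\begin{equation}\label{eq:acc}
\operatorname{sign}(\theta)\,\E X\le-\tfrac14,\qquad\E\tilde w_2\ge\tfrac14\qquad\text{when }|\theta|=\lambda/10 .
\end{equation}

\paragraph{Stability of the loss.}
Condition on the data, the random bits and $U$. By (iii), the restricted run reads at most $K=\lfloor T/k\rfloor$ entries of $Y$, chosen adaptively, and depends on $\theta$ in no other way. The entries are i.i.d. So $X$ has the law of $\phi(\theta+\sigma\xi_1,\dots,\theta+\sigma\xi_K)$ for a function $\phi$ that does not depend on $\theta$. Let $M_\theta$ be the conditional mean of $X$, and let $v_\theta$ be the conditional mean of $|X-M_\theta|$.

The square root of the density of $\xi$ has a derivative with squared $L_2$-norm $\pi^2/4$. The joint densities $p_\theta$ of the $K$ arguments therefore satisfy
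\[
\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\frac{\pi^2K(\theta-\theta')^2}{4\sigma^2}.
\]
If $|\theta-\theta'|\le\sigma/(\pi\sqrt K)$, then their total variation distance is at most $1/2$. Integrating $|M_\theta-M_{\theta'}|\le|\phi-M_\theta|+|\phi-M_{\theta'}|$ against $\min\{p_\theta,p_{\theta'}\}$ then gives
\[
|M_\theta-M_{\theta'}|\le2(v_\theta+v_{\theta'}).
\]
Take a grid from $-\lambda/10$ to $\lambda/10$ with at most this spacing. It needs $O(\lambda\sqrt K/\sigma)=O((T/k)^{3/2})$ points. Summing along the grid and using \eqref{eq:acc} gives $1/2\le4\sum_\theta\E v_\theta$. Thus some $\theta$ has
\[
\E v_\theta\gtrsim(k/T)^{3/2}.
\]

Fix this $\theta$, and suppose that the identifiers are distinct. By (i), $X$ depends only on those $Y_B$ for which $B$ consists of identifiers in $S$. Likewise, $X^{(i)}$ does not depend on $Y_B$ if $B$ contains the identifier of $Z_i$. Apply Lemma~\ref{lem:key} conditionally. Both $v^2$ and $v/\log(2/v)$ are convex and increasing on $[0,1]$, so Jensen's inequality yields
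\[
\frac1N\sum_i\E(X-X^{(i)})^2\gtrsim\frac kN\Big(\frac kT\Big)^3,\qquad
\frac1N\sum_i\E|X-X^{(i)}|\gtrsim\frac kN\cdot\frac{(k/T)^{3/2}}{\log(2T/k)} .
\]
The sign $\chi$ of the test example is independent of its identifier. Averaging over this sign shows that $\E_Z|f(w;Z)-f(w';Z)|^q\ge|x-x'|^q$ for $q\in\{1,2\}$. Since $k\asymp\epsilon^{-2}$, the first two bounds of the theorem hold on average over $(U,Y)$ once the $o(1)$ terms are small. Each therefore holds for some $(U,Y)$.

\paragraph{Stability of the parameter.}
Take $\theta=\lambda/10$. By \eqref{eq:deep} and \eqref{eq:acc}, the point $\tilde w$ has $\E|s_{k+1}|\ge7\sqrt k$. This sum has at most $6T$ non-zero terms, so $\E\sum_{B,r}c_{(B,k+1),r}^2\ge49k/(6T)$. The coefficient $c_{(B,k+1),r}$ is the coordinate of $\tilde w$ along $t_{(B,k+1),r}$. When the identifiers are distinct, the same coordinate of $\tilde w^{(i)}$ vanishes for each of the $k$ indices $i$ whose identifier lies in $B$. Hence
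\[
\frac1N\sum_i\E\|\tilde w-\tilde w^{(i)}\|^2\gtrsim\frac{k^2}{NT},
\]
which gives the third bound. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Each SGD step uses at most two calls and a stochastic subgradient of norm $O(1)$. Evaluating $F_a$ takes $N$ calls. The total is $O(\alpha^2N^2+nN^{3/2}/\alpha^2)=\tO(N^{19/10})$. From now on we may assume that $N$ exceeds a large constant.

With the data fixed, write $X\prec b$ if $\|X\|_q\le(Cq)^Cb$ for all $q\ge\log N$. Here $C$ is an absolute constant that does not depend on $C_0$. This relation is preserved by sums and products. It implies that every fixed moment norm of $X$ is $\tO(b)$, and that $|X|=\tO(b)$ with probability at least $1-N^{-100}$.

Let $u(S,c,\hat L)$ be the minimizer of $H$ if $\kappa\|\hat L\|_{\max}\le1/2$, and $0$ otherwise. Let $\bar w$ and $w_a$ minimize $F$ and $F_a$. Put
\[
y(a)=\frac p\alpha\big(F_a(w_a)-F_0(w_0)\big),\qquad
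\cE(w)=R_S(w)-\min R_S,\qquad
b_S=\epsilon+R_{S_2}(\bar w)-\min R_{S_2}.
\]
Lemma~\ref{lem:sgd} and strong convexity give
\begin{equation}\label{eq:opt}
\|c-\bar w\|\prec\epsilon/\alpha,\qquad \hat y_k-y(a_k)\prec\alpha,\qquad\|A(S)-u(S,c,\hat L)\|\prec\epsilon .
\end{equation}
It therefore suffices to analyze the exact solution $u$.

By Lemma~\ref{lem:std}(a), replacing one example moves $\bar w$ by at most $4\epsilon$. The usual exchange argument then gives $\E R(\bar w)\le\E R_{S_1}(\bar w)+4\epsilon\le\E\min R_{S_1}+5\epsilon$. Since $\bar w$ is independent of $S_2$,
\begin{equation}\label{eq:bS}
\E b_S\le6\epsilon,\qquad\E\min R_{S_1}\ge\min R-5\epsilon .
\end{equation}

\begin{lemma}\label{lem:values}
Fix $S$, and let $a$ be uniform on $\{\pm1\}^J$. Put $w^\circ=\E w_a$ and $L^\circ=\E[y(a)a]$.

\emph{(a)} We have $y(a)\prec\sqrt N$, $L^\circ\in[0,1]^J$, and
$\cE(w^\circ)+\mu\|w^\circ-\bar w\|^2+\|L(w^\circ)-L^\circ\|_J^2=\tO(b_S)$.

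\emph{(b)} Replace $Z_j$ by any $z$, and let $y'$ be the resulting function. Then $y'(a)-y(a)\prec1$. If $j\in J$, then $y'(a)-y(a)-\delta a_j\prec\alpha$, where $\delta=\ell(w_0;z)-\ell(w_0;Z_j)$.
\end{lemma}
\begin{proof}
(a) Choose subgradients $g_j$ of the losses at $w_0$ that certify its optimality for $F_0$. Put $G=\frac\alpha p\sum_{j\in J}a_jg_j$, so that $\|G\|\prec\alpha\epsilon$. Convexity gives $F_{2a}(w)\ge F_{2a}(w_0)+2\ip G{w-w_0}$. Since $F_a=(F_0+F_{2a})/2$,
\[
0\ge F_a(w_a)-F_a(w_0)\ge\tfrac12\big(F_0(w_a)-F_0(w_0)\big)-\|G\|\,\|w_a-w_0\| .
\]
By the $\epsilon$-strong convexity of $F_0$, this implies
\begin{equation}\label{eq:wa}
\|w_a-w_0\|\prec\alpha,\qquad F_0(w_a)-F_0(w_0)\prec\alpha^2\epsilon,\qquad F_a(w_0)-F_a(w_a)\prec\alpha^2\epsilon .
\end{equation}
Hence $y(a)-\sum_ja_jL_j(w_0)\prec\alpha\sqrt N$, and so $y(a)\prec\sqrt N$.

Next, $F_0=F+2\alpha R_{S_2}$ and $F_0(w_0)\le F_0(\bar w)$. Thus \eqref{eq:wa} gives
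\[
\big[F(w_a)-F(\bar w)\big]+2\alpha\big[R_{S_2}(w_a)-\min R_{S_2}\big]\prec\alpha b_S .
\]
Both brackets are non-negative. The first is at least $\frac\epsilon2\|w_a-\bar w\|^2$, and at least $R_{S_1}(w_a)-\min R_{S_1}-\epsilon/2$. So $\cE(w_a)+\mu\|w_a-\bar w\|^2\prec b_S$, and Jensen's inequality passes this bound to $w^\circ$.

By convexity, the vector $\E L(w_a)-L(w^\circ)$ has entries in $[0,1]$. Their mean is at most $\E R_{S_2}(w_a)-\min R_{S_2}=\tO(b_S)$, so its squared $J$-norm is $\tO(b_S)$.

Let $a^\pm$ be $a$ with its $j$th entry set to $\pm1$. By optimality,
\[
L_j(w_{a^+})\le\tfrac12\big(y(a^+)-y(a^-)\big)\le L_j(w_{a^-}).
\]
The middle term has expectation $L_j^\circ$, and $\|w_{a^+}-w_{a^-}\|\le4\epsilon$. Thus $L^\circ_j\in[0,1]$ and $|L_j^\circ-\E L_j(w_a)|\le4\epsilon$. This proves (a).

(b) The replacement adds $\omega_ah$ to $F_a$, where $h=\ell(\cdot;z)-\ell(\cdot;Z_j)$. Here $\omega_a=1/p$ if $j\notin J$, and $\omega_a=\alpha(2+a_j)/p$ if $j\in J$. The minimizer moves by $O(\epsilon)$. The change in the minimum lies between the values of $\omega_ah$ at the old and new minimizers, so it equals $\omega_a\big(\delta+O(\epsilon+\|w_a-w_0\|)\big)$. Subtract the same expression for $a=0$, multiply by $p/\alpha$, and use \eqref{eq:wa} and $\epsilon\le\alpha$.
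\end{proof}

We next compare solutions on the same data. Suppose that $\kappa\|\hat L\|_{\max}\le1/2$, and let $u=u(S,c,\hat L)$. Up to a constant, $H(w)-\frac\kappa2\|L(w)-L(u)\|_J^2$ is a non-negative combination of the losses plus $\frac\mu2\|w-c\|^2$. It has the same directional derivatives as $H$ at $u$, so $u$ minimizes it. Hence
\[
H(w)-H(u)\ge\tfrac\kappa2\|L(w)-L(u)\|_J^2+\tfrac\mu2\|w-u\|^2 .
\]
Add the corresponding inequality for $u'=u(S,c',\hat L')$, where $\kappa\|\hat L'\|_{\max}\le1/2$, and divide by $\kappa$. Since $\mu/\kappa=\alpha^2$, we obtain
\begin{equation}\label{eq:mono}
\|L(u)-L(u')\|_J^2+\alpha^2\|u-u'\|^2\le\ip{\hat L-\hat L'}{L(u)-L(u')}_J+\alpha^2\ip{c-c'}{u-u'} .
\end{equation}

\begin{lemma}\label{lem:target}
Fix $S$ and $\tau\in\{\alpha,1\}$, and let $c$ be the center computed from $S$. Let $(a_k,f_k,f_k')$ be i.i.d.\ copies of a triple $(a,f,f')$, independent of $c$ and $\zeta$. Assume that $a$ is uniform on $\{\pm1\}^J$, that $f-y(a)\prec1$, and that $f-f'\prec\tau$. Put $\hat L=\frac1n\sum_k(f_k+\sqrt N\zeta_k)a_k$ and $u=u(S,c,\hat L)$, and define $\hat L'$ and $u'$ in the same way from the $f_k'$. Then $\kappa\|\hat L\|_{\max}\le1/2$ with probability at least $1-N^{-100}$, and
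\[
\|\cE(u)\|_4=\tO(b_S),\qquad
\E\big[\|L(u)-L(u')\|_J^2+\alpha^2\|u-u'\|^2\big]=\tO(\tau^2\epsilon\,b_S).
\]
\end{lemma}
\begin{proof}
\emph{A norm for the noise.}
Let $w_S$ minimize $R_S$, and let $g_j$ be subgradients of the losses that certify its optimality. The remainders $\ell(w;Z_j)-\ell(w_S;Z_j)-\ip{g_j}{w-w_S}$ are non-negative, and their mean over $J$ is at most $2\cE(w)$. For $e\in\mathbb R^J$, put $\|e\|_*=\|e\|_{\max}+\sqrt N\|\frac1p\sum_je_jg_j\|$. Then
\begin{equation}\label{eq:lin}
|\ip e{L(w)-L(w_S)}_J|\le2\|e\|_*\big(\epsilon+\cE(w)\big)\qquad\text{for all }w\in\W .
\end{equation}
Also, if $(a_k,h_k)$ are i.i.d.\ copies of a pair $(a,h)$ with $h\prec t$, then
\begin{equation}\label{eq:noise}
\Big\|\frac1n\sum_kh_ka_k-\E[ha]\Big\|_*\prec\frac t{\sqrt n}.
\end{equation}
For the first part of the norm, apply Lemma~\ref{lem:std}(b) to each coordinate and use $p^{1/q}\le3$. For the second, apply it to the vectors $h_k\frac{\sqrt N}p\sum_ja_{kj}g_j$, whose norms are $\prec t$.

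\emph{Accuracy.}
Write $\hat L=\bar L+e_0$ with $\bar L=\E[fa]$. Bessel's inequality for the orthonormal variables $a_j$ gives $\|\bar L-L^\circ\|_J=\tO(\epsilon)$. In particular $\|\bar L\|_{\max}=\tO(1)$. By \eqref{eq:noise},
\[
\kappa\|e_0\|_*\prec\kappa\sqrt{N/n}\le\log^{-C_0/2}N .
\]
For large $C_0$, we therefore have $\kappa\|e_0\|_*\le1/4$ with probability at least $1-N^{-100}$. On this event $\kappa\|\hat L\|_{\max}\le1/2$. Up to a constant,
\[
H(w)=\cE(w)+\tfrac\kappa2\|L(w)-\bar L\|_J^2-\kappa\ip{e_0}{L(w)-L(w_S)}_J+\tfrac\mu2\|w-c\|^2 .
\]
So on the same event, $H(u)\le H(w^\circ)$ and \eqref{eq:lin} give
\[
\cE(u)\le3\cE(w^\circ)+2\epsilon+\kappa\|L(w^\circ)-\bar L\|_J^2+\mu\|w^\circ-c\|^2 .
\]
The right side is $\prec b_S$, by Lemma~\ref{lem:values}(a), \eqref{eq:opt} and $\mu\epsilon^2/\alpha^2\le\epsilon$. Since $\cE\le1$ always, $\|\cE(u)\|_4=\tO(b_S)$. The same conclusions hold for $\hat L'$ and $u'$.

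\emph{Sensitivity.}
Put $h_k=f_k-f_k'$ and write $\hat L-\hat L'=\bar e+e$, with $\bar e=\E[(f-f')a]$. Then $\|\bar e\|_J=\tO(\tau\epsilon)$ by Bessel's inequality, and $\|e\|_*\prec\tau/\sqrt n$ by \eqref{eq:noise}.

Condition on everything except $\zeta$, and view $\psi=\ip e{L(u)-L(w_S)}_J$ as a function of $\zeta$. Replacing $u$ by $u'$ amounts to shifting $\zeta$ by $v=-(h_k)_k/\sqrt N$, and $\|v\|\prec\tau\sqrt{n/N}$. By \eqref{eq:lin} and the accuracy bound, both $\psi(\zeta)$ and $\psi(\zeta+v)$ have unconditional $L_2$-norm $\tO(\tau b_S/\sqrt n)$. Lemma~\ref{lem:std}(c) and Cauchy--Schwarz give
\[
\E\ip e{L(u)-L(u')}_J=\tO(\tau^2\epsilon\,b_S).
\]
Take expectations in \eqref{eq:mono} with $c'=c$, and bound the term containing $\bar e$ by $\frac12\|\bar e\|_J^2+\frac12\|L(u)-L(u')\|_J^2$. The event on which \eqref{eq:mono} does not apply contributes $O(N^{-10})$. Since $b_S\ge\epsilon$, the claim follows.
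\end{proof}

We can now prove the theorem. Let $u=u(S,c,\hat L)$ and $u^{(i)}=u(S^{(i)},c^{(i)},\hat L^{(i)})$ be the exact solutions in the two coupled runs. By Lemma~\ref{lem:std}(a), replacing one example while keeping the center and target fixed moves a solution by $O(1/(\mu N))=O(\epsilon)$.

\paragraph{Stability on $S_2$.}
We pass from $u^{(i)}$ to $u$ in three steps. First, replace the data $S^{(i)}$ by $S$, which costs $O(\epsilon)$. Second, replace $c^{(i)}$ by $c$. By \eqref{eq:mono} and \eqref{eq:opt}, this moves the loss vector by at most $\alpha\|c-c^{(i)}\|\prec\epsilon$ in the $J$-norm. Third, replace $\hat L^{(i)}$ by $\hat L$. By Lemma~\ref{lem:values}(b) and \eqref{eq:opt}, Lemma~\ref{lem:target} applies to this step with $\tau=1$. Together with \eqref{eq:bS}, this yields
\begin{equation}\label{eq:insample}
\E\|L(u)-L(u^{(i)})\|_J^2=\tO(\epsilon^2),\qquad\E\,\cE(u)=\tO(\epsilon).
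\end{equation}
The second bound is the claim on $\Dopt$.

\paragraph{Transfer to a new example.}
Let $\Psi(w,w',z)$ be non-negative, bounded by $O(1)$, and $O(1)$-Lipschitz in $(w,w')$. We claim that for $j\in J\setminus\{i\}$ and $q\in\{1,2\}$,
\begin{equation}\label{eq:transfer}
\|\Psi(u,u^{(i)},Z)\|_q\le2\|\Psi(u,u^{(i)},Z_j)\|_q+\tO(\epsilon).
\end{equation}
Replace $Z_j$ by $Z$ in both $S$ and $S^{(i)}$. Repeat both runs with the same bits, except that $\zeta_k$ becomes $\zeta_k-\delta a_{kj}/\sqrt N$, where $\delta=\ell(w_0;Z)-\ell(w_0;Z_j)$. Call the exact solutions $\tilde u$ and $\tilde u^{(i)}$.

The centers do not change, because they do not use $S_2$. By Lemma~\ref{lem:values}(b) and \eqref{eq:opt}, each coefficient $\hat y_k+\sqrt N\zeta_k$ changes by an amount $\prec\alpha$. This holds in both runs, since the points $w_0$ for $S$ and $S^{(i)}$ are within $O(\epsilon)$ of each other. Lemma~\ref{lem:target} with $\tau=\alpha$, applied on $S$ and on $S^{(i)}$, now gives
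\[
\E\|u-\tilde u\|^2+\E\|u^{(i)}-\tilde u^{(i)}\|^2=\tO(\epsilon^2).
\]
The shift of $\zeta$ does not depend on $\zeta$, and its norm is at most $\sqrt{n/N}=\tO(N^{-7/20})$. Without the shift, $(\tilde u,\tilde u^{(i)},Z)$ would have the law of $(u,u^{(i)},Z_j)$. Lemma~\ref{lem:std}(d), applied to a constant multiple of $\Psi^q$, proves \eqref{eq:transfer}.

Take $\Psi=|\ell(w;z)-\ell(w';z)|$ and $q=2$. Square \eqref{eq:transfer}, average over $j$, and use \eqref{eq:insample}. This gives $\gtwo=\tO(\epsilon)$.

\paragraph{Population risk.}
Let $w^*$ minimize $R$. Subdifferentiation commutes with expectation for convex Lipschitz losses \citep{rockafellar1982}. So there are $g_z\in\partial\ell(w^*;z)$ whose mean $\bar g$ satisfies $\ip{\bar g}{w-w^*}\ge0$ on $\W$. The function
\[
\Psi(w,z)=\ell(w;z)-\ell(w^*;z)-\ip{g_z-\bar g}{w-w^*}
\]
is non-negative, and its mean over $z$ is $R(w)-R(w^*)$. Apply \eqref{eq:transfer} with $q=1$ and $i=1$, and average over $j\in J$. Since $\E\|\frac1p\sum_{j\in J}g_{Z_j}-\bar g\|=O(\epsilon)$, we get
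\[
\E R(u)-R(w^*)\le2\big(\E R_{S_2}(u)-R(w^*)\big)+\tO(\epsilon).
\]
Now $R_{S_2}=2R_S-R_{S_1}$. By \eqref{eq:insample}, $\E R_S(u)\le R(w^*)+\tO(\epsilon)$, and by \eqref{eq:bS}, $\E R_{S_1}(u)\ge R(w^*)-5\epsilon$. Hence $\Dpop=\tO(\epsilon)$.

Finally, $|R(u)-R_S(u)|\le(R(u)-R(w^*))+\cE(u)+|R(w^*)-\min R_S|$. By \eqref{eq:bS}, the mean of $\min R_S$ is within $5\epsilon$ of $R(w^*)$. Its variance is at most $1/N$, because it has bounded differences $1/N$. This proves the generalization bound. \qed

\section{Proofs for the Results in Section~\ref{sec:sgd}}\label{app:sgd}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Apply the bound on $\gone$ in Theorem~\ref{thm:lower} with $\epsilon=C/\sqrt N$ and $T=\lceil CN\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Let $\epsilon$ be the right side of the claimed bound. In the stated range of $T$, and for large $N$, the conditions of Theorem~\ref{thm:lower} on $\epsilon$ and $T$ hold. If $\Dopt>\epsilon$ on some instance, there is nothing to prove. Otherwise the theorem gives $\gtwo\gtrsim\epsilon^{-4}N^{-1/2}T^{-3/2}=\epsilon$ in the first case, and $\gpar\gtrsim\epsilon^{-2}(NT)^{-1/2}=\epsilon$ in the second.
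\end{proof}

\end{document}
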